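# The Exact Price of Pure Optimism in Aggregated Planning Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

One can plan in a Markov decision process by running an optimistic deterministic planner in many random realizations and merging the resulting trees. Kedenburg, Fonteneau and Munos showed that this method is inconsistent, and repaired it with "safe" uniform exploration. We ask how much is lost without the repair. With values scaled to $[0,1]$, the worst-case regret in the limit of large budgets is exactly $1/e$. If each tree may restart its search once, it is exactly $e^{1-e}$. With $k$ searches per tree, it is the reciprocal of the expected number of insertions after which a random recursive tree exceeds height $k$, a quantity of order $k^{-3/(2e)}e^{-k/e}$. The upper bounds hold for every discount factor, also in closed loop, and no other way of aggregating the trees improves them. We also compute the exact trade-off between safety and optimism, and show that without safety the number of trees needed can be doubly exponential in the horizon.

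## 1 Introduction

Deterministic planning is much better understood than planning under uncertainty, and many planners for Markov decision processes (MDPs) work by solving deterministic instances. The ASOP algorithm [1] is a clean example. It samples realizations of the MDP, grows a look-ahead tree in each, and solves the empirical MDP formed by the forest.

Half of the effort in each tree goes to the shallowest leaves. The reason is that an optimistic search abandons a branch once the branch is beaten in hindsight, although the optimal policy may have to continue along it after bad luck. An example in [1] shows that purely optimistic trees can cause a regret above $1/18$ of the value range, however large the budget.

How large can this regret be, and how little non-optimistic exploration removes it? One might expect a small loss at every step, adding up to the whole value range over a long horizon. This does not happen. Define

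$$B_0(t)=1,\qquad B_k(t)=\exp\Big(\int_0^t B_{k-1}(y)\,dy\Big),\qquad \rho_k=\frac1{B_k(1)}. \tag{1}$$

Suppose each tree consists of $k$ optimistic searches, each after the first starting at a random leaf of the previous one. We prove that the large-budget regret, in the worst case over MDPs and discount factors, is exactly $\rho_k$:

$$\rho_1=1/e\approx0.368,\qquad \rho_2=e^{1-e}\approx0.179,\qquad \rho_3\approx0.098 .$$

In particular, about $e\log(1/\epsilon)$ restarts per tree are necessary and sufficient for regret $\epsilon$ uniformly in the horizon. If instead the trees are complete down to a depth $d$ with $\gamma^d=\theta$, where $\gamma$ is the discount factor, the exact worst-case regret is

$$\varphi(\theta)=\theta\exp\big(-e^{1-1/\theta}\big). \tag{2}$$

Section 2 reviews earlier work, and sections 3 and 4 set up the problem and the algorithm. Section 5 contains the upper bounds and section 6 the matching lower bounds. The constants are evaluated in section 7. The appendix bounds the number of trees from below.

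## 2 Related work

The search used in each realization is OPD [2], and the aggregation rule is that of [1]. The analysis in [1] uses only the safe expansions and leaves the contribution of the optimistic ones open. We know of no earlier regret guarantee for purely optimistic forests, and of no lower bound beyond the example in [1]. Later planners such as StOP [3], TrailBlazer [4] and MDP-GapE [5] let all samples steer a single search and aim at low sample complexity. Our question is what deterministic searches can reveal about a stochastic problem, and we do not improve those sample bounds.

Other methods based on deterministic instances average hindsight values [6], take a vote [7], or merge plans [8]. Averaging and voting can lose almost the whole value range (see the appendix). Our restarts resemble the discrepancies of [9] and the bounded number of exceptions in the reduced models of [10].

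The main tool is an iterated maximal inequality. Its first case is the classical bound $x-x\log x$ on the expected maximum of a $[0,1]$-valued martingale with mean $x$ [11, 12], and its proof uses processes of Azéma–Yor type [13]. Different iterations of these ideas appear in [14], for martingales with prescribed marginals, and in [15], where an expansion for optimal stopping has error of order $1/k$ after $k$ terms. The recursion (1) is known from the study of recursive trees [16], and we take the required asymptotics from [17].

## 3 Formalization

Let $(\mathcal S,\mathcal A,p,r,\gamma)$ be an MDP with $2\le|\mathcal A|<\infty$, rewards $r(s,a,s')\in[0,1]$, and at most $K<\infty$ successors per state-action. It is accessed through a simulator. **All returns and values are multiplied by $1-\gamma$**, so they lie in $[0,1]$. The simple regret of an action $\hat a$ at the initial state is $\mathcal R=v^*(s_0)-Q^*(s_0,\hat a)$.

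A *history* $x=(s_0,a_0,\dots,s_l)$ is a sequence of transitions of positive probability. Its depth is $|x|=l$, and $xas'$ denotes its extension by one transition. With $r_i$ the rewards along $x$, put

$$\nu(x)=(1-\gamma)\sum_{i<|x|}\gamma^ir_i,\qquad b(x)=\nu(x)+\gamma^{|x|}.$$

The b-value is nonincreasing along a history and bounds the return of every continuation.

A *realization* assigns a successor state to every pair $(x,a)$, drawn independently according to $p$. It defines an infinite $|\mathcal A|$-ary tree of histories. A single successor state tree (S3-tree) is a finite part of this tree, grown by *expanding* leaves. An expansion reveals all $|\mathcal A|$ children of a leaf. The nodes *below* $z$ are $z$ and its descendants.

## 4 Algorithm

### 4.1 Restarted optimistic planning in S3-trees: the ROP algorithm

A *run* from a node $z$ is a sequence of expansions, each applied to a leaf of maximal b-value among the current leaves below $z$. ROP chains $k$ runs, at a cost of $|\mathcal A|kn$ simulator calls. For $k=1$ it is the purely optimistic strategy of [1].

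---

**Algorithm 1:** ROP

**Data:** a state $s_0$, a number of runs $k$, a run length $n$
**Result:** an S3-tree

1. Let $z$ be the root, representing $s_0$.
2. Repeat $k$ times:
   - Perform a run of $n$ expansions from $z$, breaking ties lexicographically by action sequence.
   - Replace $z$ by a uniformly random leaf below $z$.

---

### 4.2 Aggregation of S3-trees

Take a finite prefix-closed set $E$ of histories and transition probabilities $p'$. Define $U(x)=\nu(x)$ for $x\notin E$, and for $x\in E$,

$$U(x)=\max_aQ(x,a),\qquad Q(x,a)=\sum_{s'}p'(s'|x,a)\,U(xas'). \tag{3}$$

By backward induction, $\nu\le U\le b$, and enlarging $E$ cannot decrease $U$.

Given $m$ independent trees, let $E$ consist of the histories expanded in at least one tree. Let $p'(\cdot|x,a)$ be the successor frequencies among the trees that expand $x$. We write $\hat Q$ for the solution of (3) and recommend $\hat a\in\arg\max_a\hat Q(s_0,a)$.

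This is the procedure ActionValue of [1, Algorithm 2]. When the trees have different shapes, it differs from maximizing the average return of a policy over the trees [1, eq. (4)], because it normalizes the frequencies at each node.

## 5 Finite-sample analysis

Let $N$ bound the number of simulator calls per tree. Let $\mathcal E$ be the finite set of histories that a tree expands with positive probability, and let $q$ be the smallest of these probabilities. From now on, $U$ and $Q$ solve (3) for $\mathcal E$ and the true transition probabilities. Put $u(s_0)=U(s_0)$. Since rewards are nonnegative, $Q(s_0,a)\le Q^*(s_0,a)$.

Let $D$ be such that every run is certain to expand a node of depth at least $D$. It suffices that $n\ge|\mathcal A|^D$. Shorter runs suffice when the realizations have few near-optimal paths [2].

We begin with the sampling error.

**Lemma 1.** *Let $\epsilon,\delta\in(0,1)$. If*

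$$m\ge\frac{4}{q\,\epsilon^2(1-\gamma)^2}\log\frac{2N}{q\delta}, \tag{4}$$

*then $Q(s_0,\hat a)\ge u(s_0)-\epsilon$ with probability at least $1-\delta$.*

*Proof.* Put $\alpha=\epsilon(1-\gamma)/2$ and fix $(x,a)\in\mathcal E\times\mathcal A$. The number $M$ of trees expanding $x$ is binomial with success probability at least $q$. A tree decides to expand $x$ before drawing its children. Given $M$, the observed successors are therefore i.i.d. with the true law.

The values $U(xas')$ lie in $[\nu(x),b(x)]$, an interval of length $\gamma^{|x|}$. By Hoeffding's inequality, the probability that $M=0$, or that their empirical mean differs from $Q(x,a)$ by more than $\alpha\gamma^{|x|}$, is at most

$$2\,\mathbb E e^{-2M\alpha^2}\le2\exp\big(-mq(1-e^{-2\alpha^2})\big)\le2e^{-mq\alpha^2}.$$

Counting expected simulator calls shows that there are at most $N/q$ pairs. So with probability at least $1-\delta$, none of these events occurs. Backward induction then gives $|\hat Q(x,a)-Q(x,a)|\le\alpha\gamma^{|x|}/(1-\gamma)$, which is $\epsilon/2$ at the root. $\square$

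It remains to compare $u$ with $v^*$. Call $h:[0,\infty)\to(0,1]$ a *profile* if it is convex and continuously differentiable, with $h(0)=1$, $h'(0)=-1$ and $h'<0$. Its *slope* $\sigma=-h'$ is nonincreasing and integrable, so it takes every value in $(0,1]$.

Put $h_k=1/B_k$. For $k\ge1$, equation (1) gives

$$\sigma_k:=-h_k'=B_{k-1}/B_k,\qquad\text{that is,}\qquad \sigma_kh_{k-1}=h_k. \tag{5}$$

By induction, $B_k\ge B_{k-1}$. Hence $(\log\sigma_k)'=B_{k-2}-B_{k-1}\le0$, with the convention $B_{-1}=0$. Thus $h_k$ is a profile for $k\ge1$.

In the next two lemmas the probability space is finite, time runs from $0$ to $L$, and initial values are deterministic.

**Lemma 2.** *Let $h$ be a profile and $(X_j)$ a supermartingale with values in $(0,1]$. Put $S_j=\max_{i\le j}X_i$, and let $T_j$ be the least solution of $\sigma(T_j)=S_j$. For every stopping time $\tau\le L$ and every $t\ge0$,*

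$$\mathbb E\,[T_\tau X_\tau+h(T_\tau)]\le tX_0+h(t).$$

*Proof.* Let $Z_j=T_jX_j+h(T_j)$. Whenever $X_j=S_j$, the point $T_j$ minimizes the convex function $t\mapsto tX_j+h(t)$. In particular, $Z_0\le tX_0+h(t)$.

At each step, either $T_{j+1}=T_j$ or $X_{j+1}=S_{j+1}$. In both cases $Z_{j+1}\le T_jX_{j+1}+h(T_j)$. Since $T_j\ge0$, the process $Z$ is a supermartingale, and optional stopping applies. $\square$

For sequences $(X_j)$ and $(b_j)$, a *setback* is a pair $i\le j$ with $b_j\le X_i$. In our application, this means that the best return still possible at time $j$ is no more than what was expected at time $i$. Pairs $(i_1,j_1),\dots,(i_k,j_k)$ are *successive* if $i_1\le j_1\le i_2\le\dots\le j_k$.

**Lemma 3.** *Let $(X_j)$ be a supermartingale and $(b_j)$ a nonincreasing adapted process, with $0<X_j\le b_j$. If there are almost surely $k$ successive setbacks, then for every $t\ge0$,*

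$$\mathbb E\,b_L\le tX_0+b_0\,h_k(t).$$

*Proof.* We use induction on $k$. For $k=0$, the claim follows from $b_L\le b_0$. For $k\ge1$, rescale so that $b_0=1$, and define $S_j$ and $T_j$ as in Lemma 2 with $h=h_k$.

Let $\tau$ be the first time at which $b_\tau\le S_\tau$. Then $\tau\le j_1$, so $k-1$ successive setbacks remain from time $\tau$ on. Apply the induction hypothesis on each atom of $\mathcal F_\tau$, with $T_\tau$ in place of $t$. Using $b_\tau\le S_\tau=\sigma_k(T_\tau)$ and (5), we get

$$\mathbb E[b_L|\mathcal F_\tau]\le T_\tau X_\tau+b_\tau h_{k-1}(T_\tau)\le T_\tau X_\tau+h_k(T_\tau).$$

Lemma 2 completes the proof. $\square$

The next lemma links setbacks to planning. If a history is never expanded, it is abandoned even in the realization where all competing actions are as unlucky as possible.

**Lemma 4.** *Let the trees be built by ROP with $k$ runs. Let $x_0,\dots,x_l$ be the prefixes of a history with $x_{l-1}\in\mathcal E$ and $x_l\notin\mathcal E$. Then the sequences*

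$$X_j=\min\{U(x_j)+\gamma^D,\ b(x_j)\},\qquad b_j=b(x_j) \tag{6}$$

*have $k$ successive setbacks.*

*Proof.* Consider the realization that contains $x_l$ and, at every pair $(z,a)$ not used by $x_l$, selects a successor $s'$ minimizing $U(zas')$. At such a pair, if $z\in\mathcal E$, then

$$U(zas')\le Q(z,a)\le U(z). \tag{7}$$

Execute ROP in this realization, always restarting at the leaf that is a prefix of $x_l$. The execution involves finitely many random choices, each of positive probability, so it expands only members of $\mathcal E$. In particular, it never expands $x_l$, and the required leaf always exists.

Take any of the $k$ runs. Say it starts at $x_{i_0}$ and ends with $x_j$ as a leaf. It expands some node $z$ with $|z|\ge D$. At that moment a prefix of $x_j$ was also a candidate for expansion, so

$$b(x_j)\le b(z)\le\nu(z)+\gamma^D\le U(z)+\gamma^D.$$

Let $x_i$ be the longest prefix of $x_l$ that is also a prefix of $z$. Then $i_0\le i<j$. Inequality (7) applies to every edge from $x_i$ to $z$, so $U(z)\le U(x_i)$. Together with $b(x_j)\le b(x_i)$, this gives $b_j\le X_i$. The next run starts at $x_j$, so the $k$ setbacks found in this way are successive. $\square$

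**Theorem 1.** *Let the trees be built by ROP with $k$ runs. For every MDP and every $t\ge0$,*

$$v^*(s_0)\le t\big(u(s_0)+\gamma^D\big)+h_k(t). \tag{8}$$

*If $m$ satisfies (4), then $\mathbb P(\mathcal R\le\rho_k+\gamma^D+\epsilon)\ge1-\delta$.*

*Proof.* Let $x_j$ be the history of an optimal policy after $j$ steps, frozen when it first leaves $\mathcal E$. It leaves by time $L=kn$. Define $X_j$ and $b_j$ by (6).

By (3), $U(x_j)$ is a supermartingale. So is $X_j$, being the minimum of two supermartingales. The return of the policy is at most $b_L$, so $v^*(s_0)\le\mathbb E\,b_L$. Lemmas 3 and 4 now give (8). For the last claim, take $t=1$ and apply Lemma 1. $\square$

A bound on the simple regret normally loses a factor $1/(1-\gamma)$ when the planner is used at every step. The term $\rho_k$ escapes this loss.

**Corollary 1.** *Let $\hat\pi$ be the policy that plans afresh with ROP in every state. If the condition on $D$ and (4) hold in every state, then*

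$$v^*-v^{\hat\pi}\le\rho_k+\gamma^D+\frac{\epsilon+\delta}{1-\gamma}.$$

*Proof.* Fix a realization and an infinite branch $x_0,x_1,\dots$ in it. Let $f(i)$ be the depth of the leaf on this branch after a run of $n$ expansions started at the leaf $x_i$.

Let $i\le i'$. The expansions that the run from $x_i$ makes below $x_{i'}$ form an initial segment of the run from $x_{i'}$, because both runs rank leaves in the same way. Hence $f(i)\le f(i')$.

ROP started at $x_i$ can expand $x_l$ in this realization exactly when $i\le l<f^k(i)$, where $f^k$ is the $k$-th iterate. We have $f^k(0)\le f^k(1)$, and re-rooting preserves the order of b-values. So deleting the first transition from a history in $\mathcal E$ yields a history in the corresponding set for the next state. As (3) is monotone in $E$,

$$Q(s,a)\le\sum_{s'}p(s'|s,a)\big[(1-\gamma)r(s,a,s')+\gamma u(s')\big].$$

Lemma 1 gives $\mathbb E\,Q(s,\hat a)\ge u(s)-\epsilon-\delta$. Iterating these two inequalities yields $v^{\hat\pi}\ge u-(\epsilon+\delta)/(1-\gamma)$. Now use (8) with $t=1$. $\square$

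The same method measures the effect of safe expansions.

**Theorem 2.** *Let each tree be built by expanding all nodes of depth less than $d$, and then performing one run from the root. If $\gamma^d\le\theta\le1$ and $m$ satisfies (4), then $\mathbb P(\mathcal R\le\varphi(\theta)+\gamma^D+\epsilon)\ge1-\delta$.*

*Proof.* Put $t_0=1-e^{1-1/\theta}$ and define

$$\sigma(t)=\begin{cases}1+\theta\log(1-t),&t\le t_0,\\ \theta e^{t_0-t},&t\ge t_0,\end{cases}\qquad h(t)=\sigma(t)-t\,(\sigma(t)-\theta)_+. \tag{9}$$

We have $\sigma(t_0)=\theta$, and $h'=-\sigma$ on both pieces. So $h$ is a profile, and $h(1)=\varphi(\theta)$.

Follow an optimal policy as in Theorem 1, with $L$ large enough for it to leave $\mathcal E$. Use the notation of Lemma 2. The proof of Lemma 4 applies to the single run and gives $b_L\le S_L=\sigma(T_L)$. Since $|x_L|\ge d$, we also have $b_L\le X_L+\theta$.

If $T_L\le t_0$, average these two bounds with weights $1-T_L$ and $T_L$. Otherwise use the first bound alone. In both cases $b_L\le T_LX_L+h(T_L)$. Lemma 2 with $t=1$ gives $v^*(s_0)\le u(s_0)+\gamma^D+\varphi(\theta)$, and Lemma 1 finishes the proof. $\square$

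**Remark 1.** *For $k=1$, optimizing (8) over $t$ gives $v^*\le\bar u-\bar u\log\bar u$, where $\bar u=\min\{1,u+\gamma^D\}$. This is the prophet inequality of [12], with the optimal policy in the role of the prophet.*

**Remark 2.** *If all positive transition probabilities are at least $p_{\min}$, then ROP has $q\ge p_{\min}^N(|\mathcal A|n)^{1-k}$. Condition (4) can therefore require very many trees. The appendix shows that this cannot be avoided in general.*

## 6 Lower bounds

We now show that $\rho_k$ and $\varphi(\theta)$ cannot be improved, whatever the run lengths, the choice of restart nodes, and the decision rule. These may depend on everything observed so far, in all trees.

Our MDPs contain an absorbing state $\dagger$ that pays $\beta\in\{0,1\}$ at each step. The value of $\beta$ is observed only when a node representing $\dagger$ is expanded. On a branch $x_0,x_1,\dots$ of a realization, a *barrier* is a pair $i\le j$ such that some infinite branch through $x_i$ avoids $\dagger$ and has return greater than $b(x_j)$.

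**Lemma 5.** *Suppose that every branch reaching $\dagger$ has $k$ successive barriers, ending no later than its first visit to $\dagger$. Then a tree grown by $k$ runs, each started at any existing node, never expands $\dagger$. If $k=1$ and $\dagger$ occurs only at depths at least $d$, the same holds for a run from the root interleaved with arbitrary expansions at depths less than $d$.*

*Proof.* Let $(i,j)$ be a barrier. A run started at a prefix of $x_i$ always has a candidate leaf on the better branch, and that leaf has b-value greater than $b(x_j)$. So the run expands no node below $x_j$. This proves the second claim.

For the first claim, fix a branch and put $j_0=0$. We show that $x_{j_\ell}$ is unexpanded after $\ell$ runs. This is clear for $\ell=0$. Given the statement for $\ell$, the next run starts either off the branch or on it at a depth at most $j_\ell\le i_{\ell+1}$. In neither case does it expand $x_{j_{\ell+1}}$. $\square$

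A *$k$-trap* is a finite MDP with $K\le2$ and an initial state, all of whose realizations satisfy the barrier hypothesis of Lemma 5. Let $v^0$ and $v^1$ be its optimal values for $\beta=0$ and $\beta=1$.

Call $(u,w)$ *$k$-attainable* if, for every $\epsilon>0$ and all $\gamma$ close enough to $1$, some $k$-trap has $v^0\le u+\epsilon$ and $v^1\ge w-\epsilon$. The set of such pairs is closed, and remains so under lowering $w$. It contains $(1,1)$, by an absorbing state paying $1$. The pair $(0,1)$ is $0$-attainable, by starting in $\dagger$.

**Lemma 6.** *Let $h$ be a profile with slope $\sigma$. Suppose that for each $t>0$ there is a $(k-1)$-attainable pair $(u'_t,w'_t)\in[0,1]^2$ with*

$$\sigma(t)\,(w'_t-t\,u'_t)=h(t). \tag{10}$$

*Then $(\sigma(t),\,t\sigma(t)+h(t))$ is $k$-attainable for every $t\ge0$.*

*Proof.* Let $(u,w)$ be $k$-attainable and $(u',w')$ be $(k-1)$-attainable. Given $c\in(0,1]$ and $\lambda\in[0,1]$, combine the corresponding traps under a new initial state:

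- One action pays $c$ and leads to an absorbing state paying $c$.
- Every other action pays $0$. With probability $1-\lambda$ it enters the $k$-trap. With probability $\lambda$ it enters a corridor of $J$ zero-reward steps that ends in the $(k-1)$-trap. Here $J$ is the least integer with $\gamma^J<c$.

The new initial state and the end of the corridor form a barrier. Existing barriers survive, since adding a prefix changes returns and b-values by the same increasing affine map. The result is thus a $k$-trap. As $\gamma\to1$ we have $\gamma^J\to c$, so the pair

$$\Big(\max\{c,\ (1-\lambda)u+\lambda cu'\},\ \ (1-\lambda)w+\lambda cw'\Big) \tag{11}$$

is $k$-attainable.

Fix $\Delta>0$ and put $\eta(t)=\Delta(1-\sigma(t))$. We claim that for $t=0,\Delta,2\Delta,\dots$, the pair

$$u=\sigma(t),\qquad w=t\sigma(t)+h(t)-\eta(t)$$

is $k$-attainable. For $t=0$ this is $(1,1)$.

Assume the claim for $t$. Put $t'=t+\Delta$, $c=\sigma(t')$ and $(u',w')=(u'_{t'},w'_{t'})$. Since $cu'\le c\le u$, we can choose $\lambda$ with $(1-\lambda)u+\lambda cu'=c$. The pair (11) is then $(c,\tilde w)$, where by (10),

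$$\tilde w-t'c=(1-\lambda)(w-t'u)+\lambda h(t').$$

Convexity gives $h(t)\ge h(t')+\Delta c$, and so

$$w-t'u=h(t)-\Delta u-\eta(t)\ge h(t')-\eta(t').$$

Hence $\tilde w\ge t'c+h(t')-\eta(t')$, which proves the claim. For a given $t>0$, let $\Delta\to0$ with $t/\Delta$ an integer. $\square$

**Theorem 3.** *Fix $|\mathcal A|\ge2$, $\epsilon>0$, and one of the following two settings.*

*(a) Each tree is grown by $k$ runs, and $\rho=\rho_k$.*

*(b) Each tree is grown by one run from the root, interleaved with expansions at depths less than $d$. Here $\gamma^d\ge\theta$ for a fixed $\theta\in(0,1]$, and $\rho=\varphi(\theta)$.*

*For all $\gamma$ close enough to $1$, there are $|\mathcal A|$ MDPs with $K\le2$ such that, for any budgets and any decision rule based on the forest, one of them has*

$$\mathbb P(\mathcal R\ge\rho-\epsilon)\ge1-1/|\mathcal A|.$$

*Proof.* For (a), we show by induction that $(\sigma_k(t),\,t\sigma_k(t)+h_k(t))$ is $k$-attainable for all $t$. With $\sigma_0=0$, the case $k=0$ is the pair $(0,1)$. The inductive step is Lemma 6, because condition (10) is exactly (5).

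For (b), use the profile (9) and write $c=\sigma(t)$. Take the $0$-trap that pays $1$ for $J'$ steps and then enters $\dagger$, where $J'\ge0$ is the least integer with $\gamma^{J'}\le\theta/c$. It attains $((1-\theta/c)_+,1)$, which satisfies (10). In the $1$-traps built by Lemma 6, each occurrence of $\dagger$ lies at depth at least $J+J'$, with $\gamma^{J+J'}<\theta\le\gamma^d$. Its depth therefore exceeds $d$.

In both settings, taking $t=1$ yields a trap with $\gamma(v^1-v^0)\ge\rho-\epsilon$ for all $\gamma$ close to $1$. Let each action $a$ at $s_0$ pay $0$ and enter its own copy of this trap. In the $a$-th MDP, set $\beta=1$ in copy $a$ and $\beta=0$ in the others.

By Lemma 5, no copy of $\dagger$ is expanded, so the forest has the same law in all these MDPs. Some action $a$ is recommended with probability at most $1/|\mathcal A|$. In the $a$-th MDP, every other action has regret $\gamma(v^1-v^0)$. $\square$

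**Remark 3.** *Setting (b) covers the trees of [1] whenever they use fewer than $|\mathcal A|^d$ simulator calls. As $\gamma\to1$, a per-tree budget that is subexponential in $1/(1-\gamma)$ therefore leaves a worst-case regret of at least $\varphi(1)=1/e$. Moreover, $\varphi(e^{-1.7})\approx0.181>\rho_2$. Given unlimited trees and optimistic expansions, one random restart thus has a better worst case than uniform exploration to depth $1.7/(1-\gamma)$.*

## 7 The constants

A *random recursive tree* is grown from a root by repeatedly attaching a new node to a uniformly chosen existing node. It is the genealogy of a Yule process, in which every individual gives birth at rate $1$. Let $Y_k$ be the time of the first birth in generation $k$. By [17, Theorem 1.1], the median of $Y_k$ is $k/e+\frac3{2e}\log k+O(1)$.

**Theorem 4.** *The number $1/\rho_k$ is the expected number of insertions after which a random recursive tree first has height greater than $k$. Moreover, for $k\ge1$,*

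$$\rho_k\le e^{-k/e}\qquad\text{and}\qquad\rho_k=\Theta\big(k^{-3/(2e)}e^{-k/e}\big).$$

*Proof.* Let $F_k(y)=\mathbb P(Y_{k+1}>y)$, so that $F_0(y)=e^{-y}$. The children of the root arrive as a Poisson process and start independent copies of the Yule process. Hence $F_k(y)=\exp(-\int_0^y(1-F_{k-1}))$. Induction on $k$, with the substitution $t=1-e^{-y}$, gives

$$F_k(y)=e^{-y}B_k(1-e^{-y}). \tag{12}$$

The number of births by time $y$ equals $j$ with probability $e^{-y}(1-e^{-y})^j$. Given this number, the genealogy is a random recursive tree after $j$ insertions. Write $H_j$ for its height. Then (12) says that $B_k(t)=\sum_{j\ge0}\mathbb P(H_j\le k)\,t^j$ for $0\le t<1$. Letting $t\uparrow1$ proves the first claim.

The expected number of births in generation $k+1$ by time $y$ is $y^{k+1}/(k+1)!$. At $y=(k+1)/e$, Stirling's bound makes this at most $(4\pi)^{-1/2}<1-e^{-1/e}$. Thus $F_k(y)\ge e^{-1/e}$, and

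$$\rho_k\le h_k(1-e^{-y})=e^{-y}/F_k(y)\le e^{-k/e}.$$

Finally, let $\mu$ be the median of $Y_{k+1}$. By (12), $h_k(1-e^{-\mu})=2e^{-\mu}$. Since $-1\le h_k'\le0$, we obtain $e^{-\mu}\le\rho_k\le2e^{-\mu}$. The cited estimate of the median completes the proof. $\square$

## 8 Conclusion

Purely optimistic searches in independent realizations eventually uncover enough of any MDP to control it within $1/e$ of the value range, and in the worst case they uncover no more. Restarts reduce this loss geometrically, at a rate set by the height of random recursive trees and independent of the horizon. Uniform exploration reduces it only when the per-tree budget is exponential in the horizon. Its advantage lies in the number of trees, which is singly exponential in [1] but can be doubly exponential without it. Our constants are sharp as $\gamma\to1$; their exact values for a fixed $\gamma$ remain open.

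## Appendix: Without safety, doubly exponentially many trees can be necessary

**Proposition 1.** *Fix $k$, $|\mathcal A|$ and $\epsilon\in(0,1)$, and put $g=\lfloor\epsilon/(4(1-\gamma))\rfloor$. For all $\gamma$ close enough to $1$, there are $|\mathcal A|$ MDPs with $K=2$ and the following property. If $m\le\exp(\epsilon|\mathcal A|^g/8)$ trees are grown by $k$ runs each, then every decision rule has $\mathbb P(\mathcal R\ge1-\epsilon)\ge1-1/|\mathcal A|-\epsilon$ on one of them.*

*Proof.* A *lottery* consists of $g+1$ steps that pay $1$ whatever the action. The first $g$ steps are deterministic. The last leads with probability $\epsilon/4$ to an absorbing state paying $1$, and otherwise to one paying $0$.

A *chain* consists of $k$ states followed by $\dagger$. In each chain state, one action pays $0$ and advances, while the others pay $1$ and enter the lottery. Attach one chain to each action at $s_0$, and assign $\beta$ as in Theorem 3.

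The action with $\beta=1$ has value at least $\gamma^{k+1}$. The others have value at most $(g+2)(1-\gamma)+\epsilon/4$. The difference exceeds $1-\epsilon$ for $\gamma$ close to $1$.

In a realization, the lottery entered from a chain node contains at least $|\mathcal A|^g$ independent draws. If one of them wins, the step along the chain from that node is a barrier. This happens at all chain nodes of all $m$ realizations, except with probability at most $mk|\mathcal A|\exp(-\epsilon|\mathcal A|^g/4)$. That is at most $\epsilon$ for $\gamma$ close to $1$.

Couple the MDPs by using the same realizations. Outside the exceptional event, Lemma 5 shows that their forests coincide, and we conclude as in Theorem 3. $\square$

The lottery also shows that Theorem 1 depends on the aggregation rule. Take two actions and start in a chain with $k=1$ and $\beta=1$. Advancing is worth $\gamma$. For $\gamma$ close to $1$, the lottery is worth $1$ in hindsight with probability greater than $\gamma$. Given many realizations, both voting and averaging of hindsight values choose the lottery, and their regret exceeds $1-\epsilon$.
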